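# Divide and Conquer Is Optimal up to an Additive Constant for Partitioning into Square-like Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of cutting a square into rectangles of prescribed areas so that the largest aspect ratio is as small as possible. If consecutive areas in sorted order differ by a factor of at most $\Gamma\ge 2$, known divide and conquer algorithms achieve aspect ratio $\Gamma+1$. We prove that this approximation factor is optimal up to an additive constant. Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no polynomial-time $(\Gamma-50)$-approximation for any fixed $\Gamma\ge 500$. It is hard even to distinguish the lists that can be drawn with aspect ratio $1+\varepsilon$ from those that need $\Gamma-48$. For unrestricted inputs of length $\ell$ and any $\eta>0$, neither the largest nor the average aspect ratio can be approximated within $2^{\ell^{1-\eta}}$.

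## 1 Introduction

Rectangles of given areas have to be fitted into a given rectangle in treemap visualization [2], VLSI floorplanning [3], land allocation [4], and parallel matrix computations [5]. In all these settings the pieces should resemble squares. Mohammadi and Behroozi [1] pursue this goal through the total perimeter, for which good constant factors are available [1], [5], [6]. The total perimeter, however, hardly notices the shape of a small piece. Here we treat squareness itself as the objective.

The problem is as follows. We are given a list $L$ of positive rationals $A_1\ge\dots\ge A_N$, and we must partition a square $R$ of area $\sum_i A_i$ into rectangles $R_1,\dots,R_N$ with these areas. The aspect ratio $\mathrm{AR}(R_i)$ is the long side of $R_i$ divided by its short side. We write
$$\mathrm{OPT}(L)=\inf\,\max_i \mathrm{AR}(R_i),\qquad \mathrm{gap}(L)=\max_i \frac{A_i}{A_{i+1}},$$
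where the infimum is over all such partitions. An *$\alpha$-approximation* is a deterministic polynomial-time algorithm that returns a number between $\mathrm{OPT}(L)$ and $\alpha\,\mathrm{OPT}(L)$. It need not return a partition.

This is the squarified treemap problem of Bruls et al. [2], who stated without proof that it is NP-hard. De Berg et al. [7] proved strong NP-hardness by showing that it is hard to decide whether $\mathrm{OPT}(L)=1$. Bui et al. [4] proved NP-hardness for two-stage guillotine partitions. To our knowledge, no earlier result excludes even a polynomial-time approximation scheme.

We determine the approximability of the problem up to an additive constant, assuming $\mathsf{NP}\ne\mathsf{ZPP}$. On lists with $\mathrm{gap}(L)\le\Gamma$, where $\Gamma\ge500$, the best factor lies between $\Gamma-50$ and $\Gamma+1$ (Theorem 1). On general lists, no factor $2^{\ell^{1-\eta}}$ is achievable (Theorem 2).

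## 2 Reduction

Nagamochi and Abe [6] gave a divide and conquer algorithm whose pieces have aspect ratio at most
$$\max\{\mathrm{AR}(R),\,3,\,1+\mathrm{gap}(L)\}.\tag{1}$$
Mohammadi and Behroozi [1, Section 2.2.1] obtain the same bound for their algorithm, which repeatedly merges the two smallest areas. The bound can be far from $\mathrm{OPT}(L)$. For instance, four equal rectangles can surround a tiny square in a pinwheel, and then all five pieces are almost square. We show that it is hard to tell whether enough such pinwheels can be formed.

Our list contains a rapidly decreasing sequence of areas, called the *ruler*, which can be drawn well only with many tiny pinwheels. Each tiny pinwheel imposes an approximate algebraic relation on the areas. A satisfiable formula supplies the required relations. For an unsatisfiable formula, a planar separator argument makes the relations local, and a random perturbation destroys the local relations.

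The parameters are $\varepsilon>0$, a positive integer $\kappa$, and positive rationals $g,g'$ with
$$g\ge20,\qquad \mu:=(g'/g)^2(1-36/g^2),\qquad \mu^\kappa\ge g^4.\tag{2}$$
In particular $g'>g$. We put $\rho=g^2-6$ and $\omega=2\kappa+11$. Implicit constants may depend on $\varepsilon$ and $\kappa$, but never on $g$ or $g'$. The size parameter $n$ below is always taken sufficiently large.

### 2.1 Encoding a Formula by Linear Equations

We use the equations of Sherali and Adams [10] without their nonnegativity constraints. The argument resembles the flat extension principle [11] and the bounded-list arguments of [12].

**Lemma 1.** *For every integer $K\ge2$ there are constants $d\ge2$ and $c_0>0$ with the following property. From a 3-CNF formula $\varphi$ one can compute in polynomial time a system of at most $n$ equations $\sum_{j=1}^n b_jy_j=b_0$, each with integer coefficients and $\sum_{j\ge0}|b_j|\le d$, where $n=2m^2$ for an integer $m$, such that:*

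*(i) if $\varphi$ is satisfiable, there is a solution in $\{\pm1\}^n$ with exactly $m^2$ positive entries;*

*(ii) if $\varphi$ is unsatisfiable, then for every real $y_0$ and all reals $y_1,\dots,y_n$ taking at most $K$ distinct values, some equation has $|\sum_{j\ge1} b_jy_j-b_0y_0|\ge c_0|y_0|$.*

*Proof.* For each set $X$ of at most $3K$ variables of $\varphi$ and each $\mathcal A\subseteq\{0,1\}^X$, take an unknown $U(X,\mathcal A)$. Write $U(X,\alpha)$ when $\mathcal A=\{\alpha\}$. We impose the following equations:

- $U(X,\mathcal A)=\sum_{\alpha\in\mathcal A}U(X,\alpha)$;
- for $X\subseteq Y$, $U(X,\alpha)$ is the sum of $U(Y,\beta)$ over the extensions $\beta$ of $\alpha$;
- $U(X,\alpha)=0$ if $\alpha$ falsifies a clause, and $U(\emptyset,\alpha)=1$ for the empty assignment $\alpha$.

Substitute $U=(1+y)/2$, clear denominators, and add unconstrained unknowns. A satisfying assignment gives a $\pm1$ solution, and with enough added unknowns we can balance it. This proves (i).

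Suppose a real solution takes at most $K$ values. Let $S(X)=\{\alpha:U(X,\alpha)\neq0\}$. Any $s$ nonzero reals have at least $s+1$ distinct subset sums, so $|S(X)|<K$. For $X\subseteq Y$, every element of $S(X)$ extends to an element of $S(Y)$.

Start from $X=\emptyset$, and add up to three variables at a time as long as this increases $|S(X)|$. The process stops with $|X|\le3K-6$. Fix $\alpha\in S(X)$. For each set $Y$ of at most three variables, $\alpha$ now has a unique extension $\alpha_Y\in S(X\cup Y)$. By uniqueness, $\alpha_Y$ extends $\alpha_{\{x\}}$ for every $x\in Y$. These extensions therefore define an assignment that satisfies $\varphi$.

To prove (ii), we may assume $y_0=1$. Identifying the unknowns that have equal values gives a system in at most $K$ unknowns, which we have just shown to be infeasible. Its right-hand side has positive distance from its column space. After repeated rows are deleted, only finitely many such systems exist for given $K$ and $d$, and this yields $c_0$. ∎

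### 2.2 Constructing the List of Areas

We call the entries of the list *items*. Item $i$ has a *nominal side* $s_i$, and its area is a small perturbation of its nominal area $s_i^2$. We write $e_i$ for the corresponding unit vector. The constant $K$ in Algorithm 1 depends only on $\kappa$ and is fixed in Lemma 7.

> **Algorithm 1:** $\mathsf{HardList}(\varphi)$
>
> 1. Apply Lemma 1 with $K+1$. Set $v=n^4$ and $\tau=n^5$.
> 2. Set $r_0=2^{-J}$, where $J=J(\varepsilon)$ is a large constant. Set $r_j=r_{j-1}/g$ for odd $j$ and $r_j=r_{j-1}/g'$ for even $j$. Set $\sigma=r_{3\tau}$ and $\theta=r_{8\tau}g^{-v}$.
> 3. Create *ruler items* $z_1,\dots,z_{10\tau}$, where $z_j$ has nominal side $r_j$.
> 4. Create $10\tau$ *gadgets*. Each has $n$ *variable items* $x_1,\dots,x_n$ of nominal side $\sigma$, and five *frame items* of each sign $\pm$. For each sign, one frame item has nominal area $1$ and four have nominal area $(1-m^2\sigma^2)/4$. The positive item of nominal area $1$ is the *anchor* $a$ of the gadget.
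> 5. For $j=0,\dots,J$, create a group of $4^{j+1}$ *fillers* of nominal side $2^{-j}$. Repeat the group with $j=0$ until the total number of groups and gadgets is a perfect square.
> 6. Form the following *directions*:
>    - (D1) $\theta(e_i-\mathrm{sgn}(i)\,e_a)$, for each gadget and each of its frame items $i\ne a$;
>    - (D2) $\theta(\sum_{j\ge1} b_je_{x_j}-b_0e_a)$, for each gadget and each equation;
>    - (D3) $\theta s_ie_i$, for each item $i$ that is a filler, a variable item, or a ruler item $z_j$ with $j\le8\tau$.
> 7. Let $\Lambda$ be the least power of two with $\Lambda\ge g^v$. For each direction $\nu$, draw $t_\nu$ independently and uniformly from $\{0,1/\Lambda,\dots,1-1/\Lambda\}$.
> 8. Return the list $L$ of the entries of $(s_i^2)_i+\sum_\nu t_\nu\nu$.

There are $N=O(n^6)$ items. The running time is polynomial in $n$ and the bit lengths of $g$ and $g'$. With $\lambda=\sqrt{gg'}\ge20$ we have
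$$\sigma=r_0\lambda^{-3\tau},\qquad \theta\le r_0\lambda^{-8\tau},\qquad r_{10\tau}=r_0\lambda^{-10\tau}.\tag{3}$$
Thus $n\theta=o(\sigma^2)$, and also $\theta=o(r_{8\tau})$. Every area is therefore $1+o(1)$ times its nominal value. The fillers and the ruler span the whole range of areas, so
$$\mathrm{gap}(L)\le(1+o(1))\,g'^2.\tag{4}$$
The items of $Z=\{z_j:j>8\tau\}$ are not perturbed.

### 2.3 Analysis of the Reduction

Call a partition *good* if it has the areas in $L$ and all its aspect ratios are at most $\rho$. We first describe good partitions and then bound $\mathrm{OPT}(L)$ from below and from above. In Sections 2.3.1 and 2.3.2, the container $R$ may be a rectangle of any shape.

#### 2.3.1 Critical Characteristics

Fix a good partition and identify each item with its closed rectangle. Let $w_j$ and $h_j$ be the width and height of $z_j$, and put $W_j=\sum_{i\ge j}w_i$ and $H_j=\sum_{i\ge j}h_i$. Since $\sqrt\rho<g$ and $g/(g-1)<1.1$,
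$$w_j,h_j>r_{j+1}\quad\text{for all }j,\qquad\qquad W_j,H_j\le1.1\,r_{j-1}\quad\text{for }j>8\tau.\tag{5}$$

A *cluster* of a set $\mathcal S$ of items is a connected component of their union.

**Lemma 2.** *Let $\mathcal S$ be a proper subset of the pieces of a rectangular partition of $R$. Let $C$ be a cluster of $\mathcal S$ whose bounding box $B$ has sides at most $\Delta$. Call a piece large if both its sides exceed $\Delta$.*

*(i) At most four large pieces meet $C$.*

*(ii) If all pieces outside $\mathcal S$ are large, then $C=B$ lies in the interior of $R$ and has exactly four neighbors, which form a pinwheel. That is, each neighbor covers one side of $C$, has a corner at one end of that side, and continues past the other end.*

*Proof.* Enlarge $B$ slightly. Each large piece meeting $B$ covers a corner of the enlarged box, together with a neighborhood of that corner in the box. This gives (i).

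For (ii), each side of $B$ not on $\partial R$ shares a segment with a piece that lies outside $B$ and meets $C$. This piece is large, so it continues past a corner of $B$. Near that corner it fills the quadrant diagonally opposite to $B$. Different sides give different pieces, and hence different corners.

If $j\in\{1,2,3\}$ sides of $B$ lay on $\partial R$, at most $3-j$ of these quadrants would be available for the other $4-j$ sides. Also $B\ne R$, because a large piece exists. So $B$ is interior and all four quadrants are filled.

A large piece meeting the interior of $B$ would contain a corner of $B$ in its own interior, which is now impossible. Hence $C=B$. Every piece that shares a segment with $B$ from outside is then large and needs a quadrant of its own. So there is exactly one per side, and it passes exactly one corner. ∎

At every point other than a corner of $R$, the number of item corners is zero, two, or four. We pair these corners as *partners*. Where there are four, we pair the upper two and the lower two.

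A *wall* is a maximal segment in the union of the item boundaries that does not lie along $\partial R$, except that vertical segments are cut wherever four corners meet. A wall *carries* the items that have a side on it, and these sides tile each of its two banks. Each pair of partners lies at an end of a wall that carries both items, and each end of a wall accounts for one pair.

If a wall carries only items of $Z$, the largest of them *owns* the wall and its own side on that wall. Let $o_j$ be the number of walls owned by $z_j$. We say that an item *touches* a side of another item if it shares a segment of positive length with that side. An owned side is covered by the later ruler items that touch it. Call $z_j$ *tall* if $h_j\ge4r_j$, and *wide* if $w_j\ge4r_j$.

**Lemma 3.** *The following hold for items of $Z$, and also with the two axes exchanged.*

*(i) An owned side of $z_j$ has length at most $1.1r_j$. In particular, a tall item owns only horizontal walls.*

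*(ii) If $h_i\le\sum_{j\in I}h_j$ for a set $I$ of indices that are all at least $i+2$, then $i+2,i+3\in I$, and both $z_{i+2}$ and $z_{i+3}$ are tall.*

*(iii) If $z_j$ and $z_{j+1}$ are tall, the sequence $o_j,o_{j+1},\dots$ begins with $(0)$, $(1,0)$, or $(1,1,0)$.*

*(iv) We have $o_i\le2$. If $o_i=2$, then $o_{i+1}=0$, and $z_{i+2},z_{i+3}$ are both tall or both wide.*

*Proof.* Part (i) follows from (5).

(ii) By (5), the index $i+2$ must contribute at least $r_{i+1}-1.1r_{i+2}\ge4r_{i+2}$ to the sum. Moreover,
$$h_i-h_{i+2}\ge\Big(\frac g{\sqrt\rho}-\frac{\sqrt\rho}g\Big)r_{i+1}\ge\frac{6\,r_{i+1}}{g^2}\ge6r_{i+3}.$$
So the index $i+3$ must contribute at least $6r_{i+3}-H_{i+4}\ge4r_{i+3}$.

(iii) An owned side of $z_j$ is horizontal and has length at least $r_{j+1}$, while
$$w_{j+1}+W_{j+3}\le r_{j+1}/4+1.1r_{j+2}<r_{j+1}/3.$$
So $z_{j+2}$ touches that side, and $w_{j+2}>2r_{j+1}/3$. In particular $z_{j+2}$ is wide. One item touches at most one side of another, so $o_j\le1$.

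Suppose $o_j=1$. A wall owned by $z_{j+1}$ is horizontal. It cannot carry $z_{j+2}$, because $w_{j+2}>w_{j+1}+W_{j+3}$ and its banks have equal length. By (ii), the items $z_{j+3}$ and $z_{j+4}$ touch the owned side and are wide. Hence $o_{j+1}\le1$.

Suppose also $o_{j+1}=1$. If $z_{j+2}$ owned a wall, the first step applied to the wide pair $z_{j+2},z_{j+3}$ would make $z_{j+4}$ tall. It is wide, so $o_{j+2}=0$.

(iv) By (ii), every owned side of $z_i$ is touched by $z_{i+1}$ or by both $z_{i+2}$ and $z_{i+3}$. Hence $o_i\le2$.

If $o_i=2$, some owned side, say a vertical one, is not touched by $z_{i+1}$. Then $z_{i+2}$ and $z_{i+3}$ touch it and are tall. Also $h_i\le H_{i+2}\le1.1r_{i+1}$, so $z_i$ is wide. The other owned side is therefore the opposite vertical side, and $z_{i+1}$ touches it. Thus $z_{i+1}$ meets neither $z_{i+2}$ nor $z_{i+3}$, and it owns nothing. ∎

Call $j$ a *deficit* if $z_{j-1},z_j\in Z$, $o_j=0$, and $o_{j-1}\le1$. By Lemma 3(iv), the number of owned walls is at most $|Z|$ minus the number of deficits. The next proof uses the alternation of two step lengths, an idea taken from the ruler folding example of Hopcroft et al. [8].

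**Lemma 4.** *Any $\omega$ consecutive indices of $Z$ include a deficit.*

*Proof.* Suppose there is no deficit in $[a-1,b+4]$, where $b=a+2\kappa+5$. By Lemma 3(iii) and (iv), $o_i=2$ forces a deficit in $[i+2,i+4]$. So $o_i\le1$ on $[a-1,b]$, and hence $o_i=1$ on $[a,b]$. Lemma 3(ii) and (iii) then give
$$H_{i+2}<h_i\quad\text{and}\quad W_{i+2}<w_i\qquad(a\le i\le b-4).\tag{6}$$
For these $i$, the item $z_{i+1}$ touches the owned side of $z_i$.

The walls owned by $z_i$ and $z_{i+1}$ are perpendicular. Indeed, suppose both were vertical. They would contain opposite sides of $z_{i+1}$, so the two owned sides would be touched by disjoint sets of later items. This gives $h_i\le H_{i+2}$, contrary to (6). The horizontal case is symmetric.

Let $a\le i\le b-6$, and suppose $z_i$ owns a vertical wall. Lemma 3(i) gives $w_{i+1}\le1.1r_{i+1}$. Hence $H_{i+2}\le1.1r_{i+1}\le1.21h_{i+1}$, and
$$h_i\le h_{i+1}+H_{i+2}\le\tfrac94h_{i+1}.$$
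The same argument for $i+1$ gives $w_{i+1}\le\frac94w_{i+2}$, and so $h_{i+2}\le\frac94h_{i+1}/g^2$. Comparing the banks of the wall owned by $z_{i+2}$ gives $h_{i+3}\le h_{i+2}+H_{i+4}$. Together with (6), this yields $H_{i+2}\le4h_{i+2}$. Comparing the banks of the wall owned by $z_i$, we conclude that
$$|h_i-h_{i+1}|\le H_{i+2}\le9h_{i+1}/g^2.$$
The same holds for the widths when $z_i$ owns a horizontal wall.

Put $f_i=w_i/h_i$. In a vertical step, $f_{i+1}/f_i=(r_{i+1}/r_i)^2(h_i/h_{i+1})^2$. In a horizontal step, $f_{i+1}/f_i=(r_i/r_{i+1})^2(w_{i+1}/w_i)^2$. The orientations alternate, and so do the ratios $g$ and $g'$. Since $(1-9/g^2)^4\ge1-36/g^2$, the $\kappa$ quotients $f_{a+2}/f_a,\dots,f_{a+2\kappa}/f_{a+2\kappa-2}$ are either all at least $\mu$ or all at most $1/\mu$. By (2), this contradicts $1/\rho\le f_i\le\rho$. ∎

We divide the items into four classes:

- *upper*: the frame items, the fillers, and the $z_j$ with $j\le3\tau-v$;
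- *middle*: the variable items and the $z_j$ with $3\tau\le j\le8\tau$;
- *deep*: the $z_j$ with $j>8\tau+2v$;
- *buffer*: the remaining ruler items, of which there are fewer than $3v$.

A *coarse cluster* is a cluster of the non-upper items, and a *fine cluster* is a cluster of $Z$. A cluster is *clean* if it contains no buffer item.

The long sides of all non-upper items sum to at most $2r_{3\tau-v}$. By (5), at most two upper items have a side this short. Likewise, the long sides in $Z$ sum to at most $2r_{8\tau}$, and at most two other items have a side this short. By Lemma 2(i), **each coarse or fine cluster meets at most six items outside it**.

A clean coarse cluster has width and height at most $2gN\sigma<r_{3\tau-v+1}$. A clean fine cluster has width and height at most
$$\delta:=2r_{8\tau+2v}\le2\theta g^{-v}.$$
Lemma 2(ii) applies to both kinds, so they are rectangles at the centers of pinwheels. We call a clean fine cluster a *hole*. We call a clean coarse cluster a *pocket* if it contains a middle item. Every other clean coarse cluster is a hole.

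**Lemma 5.** *A good partition has at least $\tau/(13\omega)$ holes.*

*Proof.* Each wall accounts for four corners, so at least $|Z|-1$ walls carry an item of $Z$. By Lemma 4, at most $|Z|-\lfloor2\tau/\omega\rfloor$ of them are owned. On each of the others, an item of $Z$ meets a carried item outside $Z$. That item is one of the at most six neighbors of a fine cluster, and it has four sides. So there are at least $(\lfloor2\tau/\omega\rfloor-1)/24$ fine clusters. At most $2v=o(\tau)$ of them are not clean. ∎

#### 2.3.2 Lower Bound

We now turn holes into relations among the areas. As in [9], we count the free coordinates of a layout.

**Definition 1.** A *tile* is an upper item, a middle item, or a pocket. For a tile $T$, let $A_T$ be its area and $s_T$ the largest nominal side among its items. In a family of interior-disjoint tiles, a *joint* is one of the following:

- two tile corners that are partners;
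- a hole whose four neighbors are tiles of the family, together with their four corners on the hole.

A *block* is a nonempty family of such tiles with a selection of its joints. Corners in no selected joint are *loose*. A block with $c$ selected holes and $u$ loose corners is *tight* if $c>\max\{u-4,0\}$.

**Lemma 6.** *For a tight block with $q$ tiles, there is a nonzero polynomial $P$ in $q$ variables, of degree at most $(2q)^{q+1}$, that has a real zero $(A'_T)_T$ with*
$$|A_T-A'_T|\le gN^3\delta\,s_T\quad\text{for all tiles }T.\tag{7}$$
*The polynomial is determined by a partition of the $4q$ sides of the tiles into classes.*

*Proof.* We link the sides at their ends. At a pair of partners, the two overlapping sides get a *fold* link, and the two sides that continue each other get a *straight* link. The neighbors of a hole lie to its northeast, northwest, southwest, and southeast. We put straight links between the two bottom sides, the two top sides, the two left sides, and the two right sides that end at their corners on the hole. The classes are the connected components of this linking.

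Each class is a path or a cycle. There are $2u$ unlinked ends, and hence $u$ paths. As we travel along a class, straight links keep our direction and folds reverse it, so every cycle has at least two folds. The total number of folds is $(4q-4c-u)/2$. The number of classes is therefore at most
$$u+\frac{4q-4c-u}{4}=q-c+\frac{3u}4<q+3.$$

The sides in a class lie on parallel lines within distance $4q\delta$ of each other. Move them onto one of these lines. The side lengths of each tile $T$ lie between $r_{8\tau+1}$ and $2gNs_T$, and $N\delta=o(r_{8\tau+1})$. So the tiles remain nondegenerate rectangles, and their new areas $A'_T$ satisfy (7).

Each $A'_T$ is a quadratic polynomial in the coordinates of the classes. After a translation and an area-preserving stretch, the first tile has its left side at $0$, its right side at $1$, and its bottom at $0$. At most $q-1$ coordinates remain free.

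Let $E=(2q)^q$. Consider the $E^q$ monomials in the $A'_T$ whose exponents are all below $E$. As polynomials in the free coordinates, they lie in a space of dimension at most $(2qE)^{q-1}<E^q$. A linear dependence among them gives $P$. ∎

We use the following theorem of Lipton and Tarjan [13]: for every $K\ge1$, a planar graph with $M$ vertices has a set of $O(M/\sqrt K)$ vertices whose removal leaves components with at most $K$ vertices.

**Lemma 7.** *There is a constant $K$, depending only on $\kappa$, such that every good partition contains one of the following collections of blocks, with no item in two blocks:*

*(I) $\Omega(\tau)$ tight blocks, each with at most $K$ tiles, all upper items or pockets;*

*(II) $\Omega(\tau/n^2)$ tight blocks, each with $O(n^2)$ tiles, all middle items.*

*Proof.* Call an item *dirty* if it is a buffer item or a neighbor of a coarse or fine cluster that is not clean. There are $O(v)$ dirty items. A hole uses a corner of each neighbor, so only $O(v)$ holes have a dirty neighbor. Discard these holes.

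No remaining hole has both an upper and a middle neighbor. Otherwise its coarse cluster would be clean, since the upper neighbor is not dirty, and would therefore be a pocket. By Lemma 2(ii), applied to the partition of the pocket, the hole would lie in the interior of the pocket and could not meet an upper item.

By Lemma 5, one of the following cases holds with some $k\ge\tau/(30\omega)$.

**Case I ($k$ remaining holes have four upper neighbors):** Take the upper items and the pockets as tiles. There are at most $104\tau$ upper items. Each pocket uses four of their corners, so there are $M\le208\tau$ tiles. Select these $k$ holes and all pairs of partners among the tile corners.

No corner of a pocket is loose. A corner of an upper item is loose only if it is a corner of $R$, or its partner lies in a discarded hole or in a coarse cluster that is not clean. Hence $O(v)$ corners are loose.

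**Case II ($k$ remaining holes have four middle neighbors):** Take the $M=O(n\tau)$ middle items as tiles, and select the joints in the same way.

Apart from the corners of $R$, the partner of a loose corner belongs to a buffer item, a discarded hole, a fine cluster that is not clean, or an upper item. The first three possibilities, and the dirty upper items, account for $O(v)$ loose corners. If the upper item is not dirty, the loose corner is one of the four corners of a pocket.

In both cases, the incidence graph of the tiles and the selected joints is planar, because its edges can be drawn inside the tiles and holes. It has at most $3M$ vertices and maximum degree four. By the theorem of Lipton and Tarjan, we can unselect at most $k/20$ joints so that every component has at most $q_0=O((M/k)^2)$ tiles. In Case I, $q_0$ is bounded by an absolute constant times $\omega^2$, and we let $K$ be this bound. In Case II, $q_0=O(n^2)$.

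Regard the components as blocks. In Case II, each block lies in one coarse cluster and so has at most four pocket corners. In both cases, therefore, the sum of $\max\{u-4,0\}$ over all blocks is at most $O(v)+k/5$. This sum bounds the number of selected holes in blocks that are not tight. So the tight blocks contain at least $k/2$ holes. A block has no more holes than tiles, and hence at least $k/(2q_0)$ blocks are tight. ∎

We also need a bound of Basu and Lerario [14, Theorem 1.1]. Let $V\subset\mathbb R^q$ be the zero set of a nonzero polynomial of degree at most $D$, where $q\ge2$. A uniform point in a ball of radius $r$ is within distance $\xi$ of $V$ with probability at most $16e\,qD\xi/r$, provided that $\xi\le r/((4D+1)(q-1))$.

**Lemma 8.** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ no rectangle has a good partition.*

*Proof.* A *certificate* is the combinatorial description of a collection as in Lemma 7. It lists the items of each tile, the tiles of each block, and the classes of sides in each block. There are $N^{O(N)}=2^{O(n^6\log n)}$ certificates. A certificate *holds* if, for each of its blocks, the polynomial $P$ has a zero satisfying (7). By Lemmas 6 and 7, it suffices to show that a fixed certificate holds with probability $g^{-\Omega(n^7)}$.

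Consider one of its blocks, with $q$ tiles. The vector $(A_T/s_T)_T$ is a constant vector plus $Ft$, where $t=(t_\nu)$ and the matrix $F$ has one column for each direction. We claim that some $q$ columns of $F$ form a matrix $G$ whose smallest singular value is $\Omega(\theta/q^{3/2})$.

**Case I:** Let $p\in\mathbb R^q$ and $\beta=\|p^{\mathsf T}F\|_\infty/\theta$. Put $y_i=p_T/s_T$ if item $i$ lies in the tile $T$ of the block, and $y_i=0$ for all other items. Then $|\langle y,\nu\rangle|\le\theta\beta$ for every direction $\nu$.

If $T$ is not a frame item, it contains an item of nominal side $s_T$ that has a direction (D3). Hence $|p_T|\le\beta$.

On the variable items of any gadget, $y$ takes at most $K+1$ values. Lemma 1(ii) and the directions (D2) give $|y_a|\le\beta/c_0$ for the anchor. The directions (D1) then give $|y_i|\le(1+1/c_0)\beta$ for every frame item $i$. Frame items have nominal side at most $1$, so
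$$\|p\|_\infty\le(1+1/c_0)\beta.$$

In particular, $F$ has rank $q$. Let $G$ be a $q\times q$ submatrix with the largest absolute determinant. By Cramer's rule, every column of $F$ is a combination of the columns of $G$ with coefficients in $[-1,1]$. Hence $\|p^{\mathsf T}G\|_\infty\ge\theta\beta/q=\Omega(\theta\|p\|_2/q^{3/2})$, as claimed.

**Case II:** Choose the directions (D3) of the $q$ items. Then $G=\theta I$.

Next we make the blocks independent. Draw an arc from one block to another if a direction chosen for the first involves an item of the second. In Case I the out-degrees are at most $Kd$, and in Case II there are no arcs. So a fraction $1/(2Kd+1)$ of the blocks span no arc. Keep these $\Omega(\tau/n^2)=\Omega(n^3)$ blocks, and condition on all $t_\nu$ not chosen for them. Their events (7) now depend on disjoint sets of variables, so they are independent.

For one such block, (7) and the claim place its $q$ chosen variables within distance
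$$O(q^2gN^3\delta/\theta)=O(N^5g^{1-v})$$
of the zero set of a fixed nonzero polynomial of degree at most $(2q)^{q+1}$. Add independent uniform noise from $[0,1/\Lambda)$ to these variables. This makes them uniform in the unit cube and preserves the distance bound.

The cube lies in a ball of radius $q$, whose volume is at most $(2q)^q$. Since $q=O(n^2)$ and $v=n^4$, the bound of Basu and Lerario applies. It shows that the event has probability at most
$$q^{O(q)}N^5g^{1-v}\le g^{-v/2}.$$
Multiplying over the $\Omega(n^3)$ blocks gives $g^{-\Omega(n^7)}$. ∎

#### 2.3.3 Upper Bound

For satisfiable formulas we combine two simple layouts.

**Lemma 9.** *For every $\varepsilon'>0$ there is $\eta>0$ such that each of the following lists has $\mathrm{OPT}\le1+\varepsilon'$:*

*(i) $j^2$ areas, for any integer $j\ge1$, that are within a factor $1+\eta$ of each other;*

*(ii) five areas $B_0,\dots,B_4$ such that $B_1,\dots,B_4$ are within a factor $1+\eta$ of each other, $B_0\le\eta B_1$, and*
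$$\Big|\ln\frac{B_1B_3}{B_2B_4}\Big|\le\eta\sqrt{B_0/B_1}.$$

*Proof.* For (i), use $j$ rows of $j$ pieces. A piece of area $A$ in a row of area $B$ has width-to-height ratio $A\cdot\mathrm{Area}(R)/B^2$. This is within a factor $(1+\eta)^2$ of $1$.

For (ii), we use a theorem of Eppstein et al. [9, Theorem 3]: if every maximal inner segment of a layout is a side of one of its rectangles, then the layout can realize any positive areas. This applies to the pinwheel. Realize it in the unit square, with a $w\times h$ center of area $B_0$ and with $B_1,\dots,B_4$ in cyclic order.

Let $x_1,x_2$ be the horizontal margins around the center and $y_1,y_2$ the vertical margins, labeled so that
$$B_1=(w+x_2)y_2,\quad B_2=x_2(h+y_1),\quad B_3=(w+x_1)y_1,\quad B_4=x_1(h+y_2).$$
Then
$$\frac{B_1B_3}{B_2B_4}=\frac{(1+w/x_1)(1+w/x_2)}{(1+h/y_1)(1+h/y_2)}.$$
Consider any sequence of such lists with $\eta\to0$. The margins stay bounded away from zero, $wh\to0$, and the quotient tends to $1$. Hence $w$ and $h$ both tend to $0$, and all margins tend to $1/2$. Taking logarithms gives
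$$(4+o(1))\,w-(4+o(1))\,h=o(\sqrt{wh}),$$
so $w/h\to1$. Thus all five aspect ratios tend to $1$. ∎

**Lemma 10.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}(L)\le1+\varepsilon$ for every choice of the $t_\nu$.*

*Proof.* Choose $\varepsilon'$ with $(1+\varepsilon')^4\le1+\varepsilon$, and take $\eta$ from Lemma 9. Choose $J$ with $4^{-J}\le\eta$.

Form one *cell* from each group of fillers, and one from the $j$th gadget together with $z_j$ for each $j$. Every cell has area between $4-o(1)$ and $4+\eta$. By Lemma 9(i), we can divide $R$ into the cells, and each filler cell into its items.

In a gadget, give $x_j$ the sign of $y_j$, where $y$ is the solution from Lemma 1(i). Split the gadget into four parts. Part 3 is the anchor, and part 1 consists of the other positive items. Part 4 is the negative item of nominal area $1$, and part 2 consists of the other negative items. Each part has nominal area $1$, and its actual area is $B_i=1+O(n\theta)$.

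The directions (D1) do not change $B_1-B_2+B_3-B_4$. Neither do the directions (D2), because $y$ solves the system. The directions (D3) change it by at most $n\sigma\theta$. By (3),
$$\Big|\ln\frac{B_1B_3}{B_2B_4}\Big|=O(n\sigma\theta+n^2\theta^2)=o(r_{10\tau}).$$
So Lemma 9(ii) divides the cell into the four parts and its ruler item.

In each of parts 1 and 2, the areas of the four frame items differ by at most $\theta=o(\sigma)$. The variable items have total area $(1+o(1))m^2\sigma^2$. Lemma 9(ii) divides the part into its frame items and a center, and Lemma 9(i) divides the center into the $m^2$ variable items.

At each of these four levels, we stretch a layout of a square onto a rectangle from the previous level. Aspect ratios at most multiply, so they never exceed $(1+\varepsilon')^4$. ∎

#### 2.3.4 Analysis of the Approximation Factor

It remains to choose $g$ and $g'$. Nearly equal values give the sharp threshold.

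**Theorem 1.** *Fix $\Gamma\ge500$ and $\varepsilon>0$. A randomized polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a list $L$ with $\mathrm{gap}(L)\le\Gamma$ such that:*

*(i) if $\varphi$ is satisfiable, then always $\mathrm{OPT}(L)\le1+\varepsilon$;*

*(ii) if $\varphi$ is unsatisfiable, then with probability at least $1/2$, every partition of a rectangle of any shape with the areas $L$ has a piece of aspect ratio greater than $\Gamma-48$.*

*Consequently, lists with $\mathrm{gap}(L)\le\Gamma$ admit a $(\Gamma+1)$-approximation, but no $(\Gamma-50)$-approximation unless $\mathsf{NP}=\mathsf{ZPP}$.*

*Proof.* Choose rationals with $\Gamma-42<g^2<\Gamma-41$ and $\Gamma-1<g'^2<\Gamma$. Since $g^2>400$,
$$\mu>(1+40/g^2)(1-36/g^2)>1.$$
So (2) holds for some constant $\kappa$. We have $\rho>\Gamma-48$, and (4) gives $\mathrm{gap}(L)\le\Gamma$. Lemmas 10 and 8 prove (i) and (ii).

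The factor $\Gamma+1$ follows from (1) and $\mathrm{OPT}\ge1$. Given a $(\Gamma-50)$-approximation, take $\varepsilon=1/\Gamma$ and accept $\varphi$ when the returned value is below $\Gamma-48$. Satisfiable formulas are always accepted, and unsatisfiable ones are rejected with probability at least $1/2$. Thus $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. ∎

Widely separated values of $g$ and $g'$ give the bound for general lists.

**Theorem 2.** *Let $0<\eta<1$. Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no $2^{\ell^{1-\eta}}$-approximation on lists of bit length $\ell$, either for the largest or for the average aspect ratio.*

*Proof.* Take $\varepsilon=1$ and $\kappa=3$, which determine $n$. For a constant integer $a$, put $g=2^{n^a}$ and $g'=g^2$. Then $\mu=g^2-36$, and (2) holds. Every area is a dyadic rational with $O(\tau n^a)$ bits, so $\ell=O(n^{a+11})$.

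If $\varphi$ is satisfiable, both optima are at most $2$ by Lemma 10. Otherwise, by Lemma 8, both are at least $\rho/N$ with probability $1-o(1)$. For large enough $a$ we have $\rho/(2N)>2^{n^a}\ge2^{\ell^{1-\eta}}$. We conclude as in Theorem 1. ∎

## 3 Conclusion

Unless $\mathsf{NP}=\mathsf{ZPP}$, the factor $\Gamma+1$ of the divide and conquer algorithms in [1] and [6] cannot be improved by more than an additive constant. The two usual measures of squareness thus behave very differently. The total perimeter can be approximated within a small constant, whereas the aspect ratio admits no constant or polynomial factor.

Two questions remain open. Our reduction is randomized, and we do not know whether the same bounds follow from $\mathsf P\ne\mathsf{NP}$ alone. Also, the ratio $A_1/A_N$ in our lists is exponentially large in $n$, so a constant factor may still be possible when this ratio is polynomially bounded.
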